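\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newcommand{\opsl}{\textsf{oPSL}}
\newcommand{\psl}{\textsf{PSL}}
\newcommand{\ltl}{\textsf{LTL}}
\newcommand{\AG}{\mathsf{Ag}}
\newcommand{\ACT}{\mathsf{Act}}
\newcommand{\ASP}{\mathsf{Ap}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Max}{\mathsf{Max}}
\newcommand{\dist}{\mathsf{Dist}}
\newcommand{\obss}{\mathsf{obs}^{\mathsf{s}}}
\newcommand{\obsa}{\mathsf{obs}^{\mathsf{a}}}
\newcommand{\Ths}{\Theta_{\mathsf{s}}}
\newcommand{\Tha}{\Theta_{\mathsf{a}}}
\newcommand{\MMM}{\mathcal{M}}
\newcommand{\PPP}{\mathbf{P}}
\newcommand{\DDD}{\mathbf{D}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\Cs}{\mathit{Case}}

\begin{document}

\title{Memoryless Model Checking of Probabilistic Strategy Logic with
Degrees of Observability:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
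\titlerunning{Memoryless Model Checking of \opsl: A Short Proof}
\institute{}
\maketitle

\begin{abstract}
Opacity Probabilistic Strategy Logic describes how much agents can learn by
watching a stochastic multi-agent system. Mu, Motamed, Alechina and Logan
proved that its model checking problem is decidable for memoryless
strategies, in triple exponential space. Their proof simulates several
automata constructions, including Safra's determinisation, within real
arithmetic. In this paper, we give a short proof for the whole logic under
the same semantics. A finite case distinction and the ordinary subset
construction turn every probability into a rational function of the
strategies, so no automaton has to be encoded in arithmetic. For explicitly
given systems with rational probabilities, the resulting algorithm runs in
double exponential time, and in single exponential time for each fixed
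sentence.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An agent in a multi-agent system (MAS) usually sees only part of what
happens, but that part may be enough to reveal a secret. In the theory of
\emph{opacity}~\cite{BKMR08}, a behaviour reveals a property $\Phi$ when all
behaviours that look the same to the agent satisfy $\Phi$. How likely this is
depends on the strategies being played. \emph{Opacity Probabilistic Strategy
Logic} (\opsl), due to Mu, Motamed, Alechina and Logan~\cite{MMAL24},
expresses this dependence by adding operators for observability and its
degree to Probabilistic Strategy Logic (\psl)~\cite{AKMMR19}.

The main theorem of~\cite{MMAL24} is that \opsl\ model checking is decidable
for memoryless strategies, in space triple exponential in the sentence and
double exponential in the system. The proof translates sentences into real
arithmetic, with real variables standing for strategies. Its difficulty is
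that the automata it needs depend on the truth of nested subformulas, and
hence on those variables. The automata are therefore built inside the
arithmetic formula. This requires encodings of Safra trees~\cite{Safra88},
Rabin and Streett conditions, products, reachability and strongly connected
components.

We prove the theorem without any of these encodings. There are three
simplifications:
\begin{itemize}
\item We distinguish cases according to which subformulas hold at which
states and which actions have positive probability. Within a case, every
automaton and graph is a fixed finite object.
\item One nondeterministic B\"uchi automaton construction serves all three
path operators. Since every path looks the same as itself, the degree of
observability needs only a subtraction, where~\cite{MMAL24} complements and
intersects automata.
\item We compute the acceptance probability of this automaton by the subset
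construction and Cramer's rule. The argument, which we give in full, uses no
determinisation theorem for infinite words.
\end{itemize}
The only real variables left are those describing strategies. As a
by-product, the algorithm runs in time $2^{(m\ell)^{O(\ell)}}$ on a sentence
of length $\ell$ and an explicitly given system of size $m$ with rational
probabilities. This implies both space bounds of~\cite{MMAL24}.

Section~\ref{sec:related} describes the sources of our ideas.
Sections~\ref{sec:model} and~\ref{sec:logic} recall the models and the logic.
The entire proof is in Section~\ref{sec:veri}, and
Section~\ref{sec:conclusion} closes with an open question.

\section{Related Work}
\label{sec:related}

Real arithmetic was used to quantify over memoryless randomised strategies by
Baier et al.~\cite{BBGK12} for Stochastic Game Logic and by Aminof et
al.~\cite{AKMMR19} for \psl. The proof in~\cite{MMAL24} extends the latter,
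and is the only earlier proof for \opsl\ that we know. We keep its
representation of strategies and its treatment of atoms, Booleans and
strategy quantifiers. More recently, Mu~\cite{Mu26} used real arithmetic to
obtain an exponential time bound for a strategic logic of bias, in which
temporal operators apply only to propositional conditions.

The numerator of the degree of observability is the \emph{probabilistic
disclosure} studied by B\'erard, Chatterjee and Sznajder~\cite{BCS15}. They
note that closing an $\omega$-regular set under observational equivalence
preserves $\omega$-regularity, and then work with deterministic automata.
Our Lemma~\ref{lem:nba} is an instance of this closure property.

Subset constructions for checking a Markov chain against a B\"uchi automaton
go back to Courcoubetis and Yannakakis~\cite{CY95}; see also Hahn et
al.~\cite{HLSTZ15}. Our Lemma~\ref{lem:subset} is a version of the
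recurrent-state criterion of~\cite{CY95}. Rational functions for reachability
probabilities are standard for parametric Markov chains~\cite{Daws04}, as is
grouping parameter values by the graph they induce~\cite{JKPW21}.
Hutschenreiter, Baier and Klein~\cite{HBK17} combine such functions with a
case distinction over satisfaction sets to handle nested \textsf{PCTL}
formulas. Our contribution is to show that these techniques together give a
short proof, and a better bound, for all of \opsl\ with memoryless
strategies.

\section{Partially Observable MAS}
\label{sec:model}

The definitions in this section and the next are those of~\cite{MMAL24},
specialised to memoryless strategies. The set of probability distributions
on a finite set $X$ is denoted by $\dist(X)$.

\begin{definition}
A \emph{partially observable multi-agent system} $\MMM$ consists of:
\begin{itemize}
\item finite non-empty sets of agents $\AG=\{1,\dots,n\}$, states $S$ and
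actions $\ACT$;
\item a transition function $T\colon S\times\ACT^\AG\to\dist(S)$;
\item a labelling $L\colon S\to 2^\ASP$ by finitely many atomic propositions;
\item for each agent $i$, maps $\obss_i\colon S\to\Ths$ and
$\obsa_i\colon\ACT^\AG\to\Tha$ into finite sets of state and action
observables.
\end{itemize}
\end{definition}

A \emph{transition} is a triple $(t,\alpha,t')$ with $T(t,\alpha)(t')>0$, and
$E$ is the set of all transitions. A \emph{path from $s$} is a word
$e_0e_1\cdots\in E^\omega$ with $e_k=(s_k,\alpha_k,s_{k+1})$ and $s_0=s$.

\paragraph{Observation of behaviours.}
Along a path, agent $i$ sees the sequence
$\obss_i(s_0)\,\obsa_i(\alpha_0)\,\obss_i(s_1)\cdots$. For transitions, put
\[
(t_1,\alpha_1,t_1')\sim_i(t_2,\alpha_2,t_2')
\quad\text{iff}\quad
\obsa_i(\alpha_1)=\obsa_i(\alpha_2)\text{ and }\obss_i(t_1')=\obss_i(t_2').
\]
Two paths from the same state look the same to $i$ exactly when they are
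related by $\sim_i$ letter by letter, and we then write $\pi\sim_i\pi'$. It
is convenient to add a perfect observer $0$, for whom $\sim_0$ is equality.

\begin{definition}
A \emph{memoryless strategy} is a map $\sigma\colon\Ths\to\dist(\ACT)$. A
profile $\boldsymbol{\sigma}=(\sigma_i)_{i\in\AG}$ of such strategies induces
a Markov chain which, in state $t$, takes the transition $(t,\alpha,t')$ with
probability
\[
T(t,\alpha)(t')\prod_{i\in\AG}\sigma_i(\obss_i(t))(\alpha^i),
\]
where $\alpha^i$ is the action of $i$ in $\alpha$. The resulting measure on
paths from $s$ is $\mu_{s,\boldsymbol{\sigma}}$.
\end{definition}

\section{The Logic \opsl}
\label{sec:logic}

Let $\Var$ be a finite set of strategy variables. A \emph{binding} $\beta$
maps agents to variables, and a \emph{valuation} $\nu$ maps variables to
memoryless strategies. Thus $\nu\circ\beta$ is a strategy profile.

\begin{definition}
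\emph{State formulas} $\varphi$, \emph{path formulas} $\Phi$ and \emph{terms}
$\tau$ are given by
\[
\begin{array}{lcl}
\varphi &::=& p \mid \neg\varphi \mid \varphi\lor\varphi \mid
  \exists x.\varphi \mid \tau\bowtie\tau \mid \odot_i\Phi\\
\Phi &::=& \varphi \mid \neg\Phi \mid \Phi\lor\Phi \mid \mathbf{X}\Phi \mid
  \Phi\,\mathbf{U}\,\Phi\\
\tau &::=& c \mid \tau^{-1} \mid \tau+\tau \mid \tau\times\tau \mid
  \PPP_\beta(\Phi) \mid \DDD_{\beta,i}(\Phi)
\end{array}
\]
with $p\in\ASP$, $x\in\Var$, ${\bowtie}\in\{<,=,>\}$, $i\in\AG$,
$c\in\mathbb{Q}$ and $\beta$ a binding.
\end{definition}

With memoryless strategies only the last state of a history matters, so we
evaluate formulas at states.

\begin{definition}
Fix a state $s$ and a valuation $\nu$. Path formulas are read as in \ltl,
where a state formula $\psi$ holds at position $k$ iff $s_k,\nu\Vdash\psi$.
For $i\in\{0\}\cup\AG$, let
\[
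[\Phi]_i=\{\pi\text{ a path from }s \mid \pi\sim_i\pi'
\text{ for some path $\pi'$ from $s$ satisfying }\Phi\}.
\]
In particular, $[\Phi]_0$ consists of the paths from $s$ that satisfy $\Phi$.
Writing $\mu$ for $\mu_{s,\nu\circ\beta}$, the terms $\PPP_\beta(\Phi)$ and
$\DDD_{\beta,i}(\Phi)$ have the respective values
\[
\mu([\Phi]_0)
\qquad\text{and}\qquad
\frac{\mu([\Phi]_0\setminus[\neg\Phi]_i)}{\mu([\Phi]_0)}.
\]
Arithmetic and Boolean operations have their usual meaning, and a term is
\emph{undefined} if computing its value requires a division by zero. Finally:
\begin{itemize}
\item $s,\nu\Vdash p$ iff $p\in L(s)$;
\item $s,\nu\Vdash\exists x.\varphi$ iff
$s,\nu[x\mapsto\sigma]\Vdash\varphi$ for some memoryless strategy $\sigma$;
\item $s,\nu\Vdash\tau\bowtie\tau'$ iff both terms are defined and their
values are related by $\bowtie$;
\item $s,\nu\Vdash\odot_i\Phi$ iff $[\Phi]_0\cap[\neg\Phi]_i=\emptyset$.
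\end{itemize}
\end{definition}

The path $\pi'$ in the definition of $[\Phi]_i$ may use any transitions in
$E$, including those that the current strategies never take. A
\emph{sentence} is a state formula in which every variable used by a binding
is bound by a quantifier. Its truth does not depend on $\nu$.

\section{Verification of \opsl}
\label{sec:veri}

The model checking problem asks whether a sentence holds at a given state of
a system. The system is given explicitly, by tables, and its transition
probabilities are rational. We take $\Var$ to be the set of variables in the
sentence.

\begin{theorem}[Mu et al.~\cite{MMAL24}]
\label{thm:dec}
With memoryless strategies, the model checking problem for \opsl\ is
decidable.
\end{theorem}

We use three textbook facts. By an \emph{arithmetic formula} we mean a
Boolean combination of polynomial equations and inequalities over the reals,
without quantifiers. Polynomials are written as sums of monomials, with
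rational coefficients in binary and exponents in unary.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{f:ltl}
An \ltl\ formula of length $\ell$ can be translated in time $2^{O(\ell)}$
into a nondeterministic B\"uchi automaton (NBA) accepting its
models~\cite{VW94}. Whether two NBAs accept a common word is decidable in
polynomial time~\cite[Ch.~4]{BK08}.

\item\label{f:fair}
Call an infinite walk in a finite directed graph \emph{fair} if it enters a
terminal strongly connected component (tSCC) and traverses every finite walk
of that component infinitely often. In a finite Markov chain, viewed as a
graph with a positive probability on each edge, almost every walk is
fair~\cite[Sect.~10.1]{BK08}. Parallel edges are harmless, as they can be
subdivided.

\item\label{f:qe}
Given an arithmetic formula $\chi$ of length $B$ in at most $N$ variables,
one can compute an arithmetic formula equivalent to
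$\exists y_1\cdots\exists y_k.\,\chi$ in time
$B^{O(N^2)}$~\cite[Theorem~14.16, with one block]{BPR06}.
\end{enumerate}
Theorem~\ref{thm:dec} does not need the time bound in \ref{f:qe}, so Tarski's
quantifier elimination is enough for it.

\subsection{Model Checking Algorithm}
\label{sec:alg}

We identify a valuation $\nu$ with the tuple of reals
$r_{x,\theta,a}=\nu(x)(\theta)(a)$, where $x\in\Var$, $\theta\in\Ths$ and
$a\in\ACT$. By induction on the state formula $\varphi$, we compute for each
state $s$ an arithmetic formula $\fa_{\varphi,s}$ in these variables such
that, for every valuation $\nu$,
\begin{equation}
\label{eq:inv}
\fa_{\varphi,s}\text{ is true at }\nu
\quad\text{iff}\quad s,\nu\Vdash\varphi.
\end{equation}
This proves Theorem~\ref{thm:dec}: if $\varphi$ is a sentence, evaluate
$\fa_{\varphi,s}$ at a valuation whose strategies always play one fixed
action.

\paragraph{Atoms and Booleans.}
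The formula $\fa_{p,s}$ is $\top$ if $p\in L(s)$ and $\bot$ otherwise. The
translation commutes with $\neg$ and $\lor$.

\paragraph{Existential quantifier.}
We obtain $\fa_{\exists x.\psi,s}$ by applying \ref{f:qe} to
\[
\exists(r_{x,\theta,a})_{\theta,a}.\ \Big[
\bigwedge_{\theta,a}r_{x,\theta,a}\geq0\ \land\
\bigwedge_\theta\sum_a r_{x,\theta,a}=1\ \land\ \fa_{\psi,s}\Big].
\]

\paragraph{Cases.}
From now on, fix $s$ and let $\varphi$ be $\odot_i\Phi$ or
$\tau\bowtie\tau'$. The \emph{arguments} of $\varphi$ are the path formulas
to which its outermost operators $\odot$, $\PPP$ and $\DDD$ are applied. They
are \ltl\ formulas over the set $\Max(\varphi)$ of their maximal state
subformulas. A \emph{case} $\kappa$ assigns a truth value to each of the
arithmetic formulas
\[
\fa_{\psi,t}\quad(\psi\in\Max(\varphi),\ t\in S)
\qquad\text{and}\qquad
r_{x,\theta,a}>0\quad(\text{all }x,\theta,a).
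\]
Let $\Cs_\kappa$ be the conjunction stating that they have these truth
values. Every valuation satisfies exactly one $\Cs_\kappa$, and we say that
it is \emph{in case $\kappa$}. We put
\[
\fa_{\varphi,s}=\bigvee_\kappa\,(\Cs_\kappa\land\fb_\kappa),
\]
where $\fb_\kappa$ has to express $s,\nu\Vdash\varphi$ only for valuations
$\nu$ in case $\kappa$. The construction of $\fb_\kappa$ below can be carried
out whether or not such valuations exist.

Fix $\kappa$, and let $\lambda(t)$ be the set of those $\psi\in\Max(\varphi)$
for which $\kappa$ makes $\fa_{\psi,t}$ true. By induction, these are exactly
the members of $\Max(\varphi)$ that hold at $t$, under any valuation in case
$\kappa$. This fixes all the sets of paths that we need.

\begin{lemma}
\label{lem:nba}
Let $\Psi$ be an argument of $\varphi$ or the negation of one, and let
$i\in\{0\}\cup\AG$. One can compute an NBA $A_{\Psi,i}$ over $E$, with
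$|S|\,2^{O(|\Psi|)}$ states, which accepts a path from $s$ iff that path lies
in $[\Psi]_i$, for every valuation in case $\kappa$. The automaton
$A_{\Psi,0}$ accepts only paths from $s$.
\end{lemma}

\begin{proof}
The automaton guesses the equivalent path. Let $(Q,\Delta,q^*,F)$ be the NBA
for $\Psi$ from \ref{f:ltl}. Take states $S\times Q$, initial state $(s,q^*)$
and accepting states $S\times F$. On the letter $e$, allow a move from
$(t,q)$ to $(t',q')$ if $(q,\lambda(t),q')\in\Delta$ and
$e\sim_i(t,\alpha,t')$ for some transition $(t,\alpha,t')$. A word is then
accepted iff it is related by $\sim_i$, letter by letter, to a path from $s$
whose sequence of labels $\lambda(t)$ satisfies $\Psi$. \qed
\end{proof}

\paragraph{Full observability formulas.}
For $\varphi=\odot_i\Phi$, let $\fb_\kappa$ be $\bot$ if $A_{\Phi,0}$ and
$A_{\neg\Phi,i}$ accept a common word, and $\top$ otherwise.

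\paragraph{Inequalities.}
A pair $(f,g)$ of polynomials \emph{represents} a term if, at $s$ and for
every valuation in case $\kappa$, the term is defined iff $g\neq0$, and then
has value $f/g$. If $(f,g)$ and $(f',g')$ represent $\tau$ and $\tau'$, then
for $\varphi=(\tau\bowtie\tau')$ we let $\fb_\kappa$ be
\[
gg'\neq0\ \land\ (fg'-f'g)\,gg'\bowtie0.
\]
It remains to represent terms.

\paragraph{Arithmetic terms.}
In the same notation, $c$, $\tau^{-1}$, $\tau+\tau'$ and $\tau\times\tau'$
are represented by $(c,1)$, $(g^2,fg)$, $(fg'+f'g,\,gg')$ and $(ff',gg')$,
respectively.

\paragraph{Probabilistic terms.}
Fix a binding $\beta$. Under $\nu\circ\beta$, the probability of a transition
$e=(t,\alpha,t')$ is the monomial
\[
w(e)=T(t,\alpha)(t')\prod_{j\in\AG}r_{\beta(j),\,\obss_j(t),\,\alpha^j}.
\]
Let $E_+$ be the set of those $e$ for which $\kappa$ declares all variables
in $w(e)$ positive. In case $\kappa$, these are exactly the transitions of
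positive probability.

Let $A=(Q,\Delta,q^*,F)$ be any NBA over $E$. For $R\subseteq Q$ and a finite
word $u$, write $R\cdot u$ for the set of states that $A$ can reach from $R$
by reading $u$. The \emph{subset graph} $H$ has vertices $S\times2^Q$ and
edges
\[
(t,R)\xrightarrow{\ e\ }(t',R\cdot e)
\qquad\text{for }e=(t,\alpha,t')\in E_+.
\]
A path from $t$ over $E_+$ traces a unique walk from each vertex $(t,R)$.
Call $(t,R)$ an \emph{anchor} if it lies in a tSCC of $H$ and is reachable
from $(t,\{q\})$ for some $q\in R\cap F$. Call $(t,R')$ a \emph{goal} if
$R'\supseteq R$ for some anchor $(t,R)$.

\begin{lemma}
\label{lem:subset}
Let $\nu$ be in case $\kappa$. For $\mu_{s,\nu\circ\beta}$-almost every path
$\pi$, the automaton $A$ accepts $\pi$ iff the walk traced by $\pi$ from
$(s,\{q^*\})$ visits a goal.
\end{lemma}

\begin{proof}
Write $\pi=e_0e_1\cdots$, with states $s_0,s_1,\dots$, and put
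$R_k=\{q^*\}\cdot e_0\cdots e_{k-1}$. The probabilities $w(e)$ make $H$ a
Markov chain. Almost surely, $\pi$ uses only transitions in $E_+$ and, for
all $k$ and all $R\subseteq Q$, the walk traced by $e_ke_{k+1}\cdots$ from
$(s_k,R)$ is fair. This follows from \ref{f:fair} and the Markov property,
since there are only countably many pairs $(k,R)$. Fix such a path $\pi$.

Suppose that $q_0q_1\cdots$ is an accepting run on $\pi$. Some pair
$(t,q)\in S\times F$ equals $(s_k,q_k)$ at infinitely many positions $k$. Let
$j$ be one of them. The walk traced by $e_je_{j+1}\cdots$ from $(t,\{q\})$
eventually stays in a tSCC, so at a later such position $k$ it is at a vertex
$(t,R)$ of that tSCC. The run shows that $q\in R$, so $(t,R)$ is an anchor.
Since $q\in R_j$, we have $R\subseteq R_k$. Hence $(s_k,R_k)$ is a goal.

Conversely, suppose that $s_k=t$ and $R_k\supseteq R$ for an anchor $(t,R)$.
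Choose $q\in R\cap F$ and a word $u$ labelling a walk from $(t,\{q\})$ to
$(t,R)$. The word $u$ also labels a walk from $(t,R)$, which lies in the tSCC
of $(t,R)$. By fairness, every suffix of $\pi$ starting at $t$, when traced
from $(t,R)$, traverses this walk infinitely often. Such a suffix therefore
has a prefix $vu$ with $v$ non-empty and $R\cdot v=R$. What follows this
prefix again starts at $t$. Repeating the argument gives
\[
e_ke_{k+1}\cdots=v_0\,(uv_1)\,(uv_2)\cdots,
\qquad\text{with each $v_j$ non-empty and }R\cdot v_j=R.
\]
Now $q\in R\cdot v_0\subseteq R_k\cdot v_0$, so $A$ can reach $q$ by reading
$e_0\cdots e_{k-1}v_0$. Also $q\in R\cdot v_j=\{q\}\cdot uv_j$, so $A$ can go
from $q$ to $q$ on each block $uv_j$. Since $q\in F$, it accepts $\pi$. \qed
\end{proof}

\begin{lemma}
\label{lem:rat}
One can compute polynomials $f$ and $g$ such that, for every valuation $\nu$
in case $\kappa$, we have $g\neq0$ and
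$\mu_{s,\nu\circ\beta}(\{\pi\mid A\text{ accepts }\pi\})=f/g$.
\end{lemma}

\begin{proof}
The graph $H$ and its goals do not depend on $\nu$. Call a vertex \emph{open}
if it is not a goal but can reach one. For vertices $y,y'$, let $W(y,y')$ be
the sum of $w(e)$ over the edges from $y$ to $y'$ if $y$ is open, and $0$
otherwise. Let $b$ be the indicator vector of the goals. The probabilities
$z_y$ of visiting a goal from $y$ satisfy $(I-W)z=b$.

In case $\kappa$, a walk from any open vertex leaves the open vertices with
positive probability. So some power of the non-negative matrix $W$ has all
row sums below $1$, and $I-W$ is invertible. Let $g=\det(I-W)$, and let $f$
be the same determinant with column $(s,\{q^*\})$ replaced by $b$. Cramer's
rule and Lemma~\ref{lem:subset} give the claim. \qed
\end{proof}

The pair $(f,g)$ that Lemma~\ref{lem:rat} gives for $A_{\Phi,0}$ represents
$\PPP_\beta(\Phi)$.

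\paragraph{Degree of observability terms.}
Since $\sim_i$ is reflexive, every path from $s$ outside $[\neg\Phi]_i$
satisfies $\Phi$. Hence
\[
\mu([\Phi]_0\setminus[\neg\Phi]_i)=1-\mu([\neg\Phi]_i).
\]
Let $(f,g)$ and $(f',g')$ be the pairs that Lemma~\ref{lem:rat} gives for
$A_{\Phi,0}$ and $A_{\neg\Phi,i}$. Then $((g'-f')g,\ g'f)$ represents
$\DDD_{\beta,i}(\Phi)$; note that $g'f$ vanishes exactly when
$\mu([\Phi]_0)=0$. This establishes~\eqref{eq:inv} and proves
Theorem~\ref{thm:dec}. \qed

\subsection{Complexity}

Let $m\geq2$ and $\ell\geq2$ be the lengths of the encodings of the system
and the sentence, with rational numbers written in binary.

\begin{theorem}
\label{thm:time}
With memoryless strategies, the model checking problem for \opsl\ can be
solved in time $2^{(m\ell)^{O(\ell)}}$.
\end{theorem}

\begin{proof}
There are at most $N=\ell m^2$ real variables. Each subformula has at most
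$2^{\ell m+N}$ cases, and each subset graph has at most $2^{m2^{O(\ell)}}$
vertices. Choose $K=2^{m^22^{O(\ell)}}$ above both of these bounds.

We first bound the cost of one formula $\fb_\kappa$. The automata, graphs and
goals are found in time $K^{O(1)}$. The determinants in Lemma~\ref{lem:rat}
have order at most $K$ and entries of degree at most $m$, so they can be
computed in time $K^{O(N)}$ by interpolation on $\{0,\dots,mK\}^N$. Scale
each pair $(f,g)$ to have integer coefficients. Then its degrees, and the bit
length of the sum of the absolute values of its coefficients, are $K^{O(1)}$.
Each of the at most $\ell$ further operations on pairs multiplies these
bounds by a constant. As $2^\ell\leq K$, they remain $K^{O(1)}$, and every
polynomial has $K^{O(N)}$ monomials. Thus $\fb_\kappa$ is computed in time
$K^{O(N)}$.

Suppose that the translations of all proper subformulas of $\varphi$ have
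length at most $B$, where $B\geq K$. By the above and \ref{f:qe}, the formula
$\fa_{\varphi,s}$ is computed in time at most $B^{dN^2}$ for an absolute
constant $d$, and this also bounds its length. The induction has depth at
most $\ell$ and produces at most $m\ell$ formulas. The total time, including
the final evaluation, is therefore polynomial in
$K^{(dN^2)^\ell}=2^{(m\ell)^{O(\ell)}}$. \qed
\end{proof}

This time bound is double exponential in the sentence, and single exponential
in the system for a fixed sentence. Since space is bounded by time, it
implies the triple and double exponential space bounds
of~\cite[Theorem~2]{MMAL24}.

\section{Conclusions and Future Work}
\label{sec:conclusion}

Once the supports of memoryless strategies and the truth values of nested
subformulas are fixed, observability is a fixed truth value and its degree is
a rational function of the strategies. Decidability of \opsl\ with memoryless
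strategies then follows by quantifier elimination, together with a double
exponential time bound. We have proved no lower bound, and it would be
interesting to determine the exact complexity of the problem, both in general
and for a fixed sentence.

\end{document}
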